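# EXPONENTIAL SPLITTING OF PIECEWISE STRONGLY REGULAR MINIMIZERS UNDER COMPLEMENTARITY CONSTRAINTS WITH VANISHING MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

We ask how many local minimizers emerge when a minimizer of a mathematical program with complementarity constraints is perturbed. Suppose that the linear independence constraint qualification holds, that the strong second order condition holds on each smooth piece, and that $m_0$ complementarity constraints have several active functions but only vanishing multipliers. We prove that suitable, arbitrarily small, linear perturbations of the objective then split the minimizer into at least $2^{cm_0}$ local minimizers. The constant $c>0$ is absolute, so the bound does not depend on the conditioning of the Hessian. For standard complementarity constraints, small perturbations never produce more than $2^{m_0}$ minimizers nearby.

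*Key words.* Complementarity constraints, stability, bifurcation, local minimizers, strong regularity, matrix scaling.

**1. Introduction.** A strongly regular minimizer of a nonlinear program moves when the data are perturbed, but it remains locally unique (Robinson 1980, Kojima 1980). Under complementarity constraints a minimizer can also split. Example 10 of Scheel and Scholtes (2000) shows this for the projection of $(t,t)$ onto the set $\min\{z_1,z_2\}=0$, which is unique for $t\le 0$ and two-valued for $t>0$. The cause is a constraint with two active functions whose multipliers both vanish. This happens, for instance, at every biactive constraint when equilibrium data are fitted by least squares with zero residual.

Scheel and Scholtes (2000, Theorem 12) proved, under a determinant condition, that the perturbed weakly stationary points lie on finitely many branches. Their formula for the number of branches is exponential in the number of degenerate constraints, and $m$ separate copies of the example do produce $2^m$ minimizers. The formula is only an upper estimate, however, since branches may coincide and need not consist of minimizers. In a general program the degenerate constraints are coupled through the Hessian, and resolving one of them changes the multipliers of all the others. Can such coupling suppress the explosion, so that only a few minimizers appear whatever the perturbation?

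We show that it cannot. Every local minimizer that satisfies the determinant condition splits, under suitable small linear perturbations, into a number of local minimizers that is exponential in the number of constraints of the above kind.

Later work on stability has concentrated on cases in which little or no splitting occurs. Jongen et al. (2012) and Hernández Escobar and Rückmann (2021) characterize strongly stable C-stationary points. Ralph and Stein (2011) describe generic one-parameter families of quadratic programs, and Kungurtsev and Jäschke (2019) trace bifurcations numerically. A question of the same type, how many critical points a distance function can be forced to have, is studied for polytopes by Nasonov and Panina (2025), whose bound is linear in the dimension. We know of no earlier lower bound for the number of minimizers that grows with the degeneracy and holds for all Hessians.

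The difficulty is that the Hessian may be arbitrarily ill-conditioned, so that no comparison with the separable case is available. Section 2 states the results and reduces them to a strictly convex quadratic objective. Section 3 finds a suitable structure in every positive definite matrix, and Section 4 uses it to count minimizers.

We close this section with notation and assumptions. We consider

$$
\begin{aligned}
\text{MPCC}(t)\qquad \min\quad & f(z)+t^\top z\\
\text{s.t.}\quad & \min\{F_{k1}(z),\dots,F_{kl}(z)\}=0,\quad k=1,\dots,m,\\
& g(z)\le 0,\quad h(z)=0,
\end{aligned}
$$

with $C^2$ data and $z,t\in\mathbb R^n$. The Lagrangian for $t=0$ is $L=f-\sum\Gamma_{ki}F_{ki}+\lambda^\top g+\mu^\top h$. We fix a feasible point $\bar z$ and make three assumptions.

**(A1)** The gradients of the functions $F_{ki}$, $g_r$, $h_s$ that vanish at $\bar z$ are linearly independent (LICQ).

**(A2)** The point $\bar z$ is strongly stationary. That is, $\nabla_zL=0$ at $\bar z$ for multipliers $\bar\Gamma,\bar\lambda,\bar\mu$ which vanish on inactive functions, with $\bar\lambda\ge0$, and with $\bar\Gamma_{ki}\ge0$ whenever row $k$ has more than one active function.

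Let $\mathcal J$ be the family of index sets obtained from $\{(k,i)\mid\bar\Gamma_{ki}\ne0\}$ by adding one active index from each row in which all multipliers vanish. For $I\in\mathcal J$, the smooth piece $\mathrm{NLP}_I$ replaces the complementarity constraints by $F_I=0$, $F\ge0$.

**(A3)** For every $I\in\mathcal J$, the Hessian $\nabla^2_{zz}L$ is positive definite on the subspace
$$\{d\mid \nabla F_I(\bar z)d=0,\ \nabla h(\bar z)d=0,\ \nabla g_r(\bar z)d=0\text{ if }\bar\lambda_r>0\}.$$

These assumptions say that $\bar z$ is a strongly regular minimizer of each piece. For a local minimizer they are equivalent to the determinant condition of Scheel and Scholtes (2000, Theorem 12), as one sees by applying Kojima's characterization of strongly stable minimizers to each piece.

We call row $k$ a *null row* if it has $l_k\ge2$ active functions and all its multipliers vanish. The number of null rows is denoted by $m_0$.

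**2. Splitting of minimizers.**

**2.1. The main results.**

THEOREM 1. *There is an absolute constant $c>0$ such that the following statements hold whenever* (A1)–(A3) *are satisfied.*

(1) *There is a neighbourhood of $\bar z$ in which, for all small $t$, MPCC$(t)$ has at most $\prod_{k\ \mathrm{null}}l_k$ local minimizers.*

(2) *There are a nonempty open set $\mathcal T\subseteq\mathbb R^n$ and numbers $\varepsilon_0,C>0$ such that, for $t\in\mathcal T$ and $0<\varepsilon<\varepsilon_0$, MPCC$(\varepsilon t)$ has at least $2^{cm_0}$ local minimizers within distance $C\varepsilon$ of $\bar z$.*

The first statement is a routine consequence of known stability theory. For $l=2$, the two statements place the largest number of minimizers created by small perturbations between $2^{cm_0}$ and $2^{m_0}$.

The core of the theorem concerns quadratic programs. Let $N=2m$, and divide the indices $1,\dots,N$ into *pairs* $k=\{k',k''\}$. For a set $A$ of pairs, $[A]$ denotes the set of their indices. A *selection* is an index set containing at most one index of each pair. A symmetric matrix $H$ is *piecewise positive definite* if $H_{SS}\succ0$ for every selection $S$. For such $H$ consider

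$$
\text{QP}(q)\qquad\min\ \tfrac12x^\top Hx+q^\top x\quad\text{s.t.}\quad\min\{x_{k'},x_{k''}\}=0\ \text{ for all pairs }k.
$$

The objective is strictly convex on each of the $2^m$ orthants that make up the feasible set, so all local minimizers are strict. A feasible point $x$ with support $J$ is a local minimizer if and only if $w=Hx+q$ satisfies

$$
w_J=0,\qquad w_j\ge0\ \text{ for every index $j$ of a pair that does not meet }J.\tag{1}
$$

THEOREM 2. *There is an absolute constant $c>0$ such that, for every $m$ and every piecewise positive definite $H$, there is a vector $q$ for which QP$(q)$ has at least $2^{cm}$ local minimizers.*

The following examples show that one cannot take $c=1$. They also show that, for strict minimizers, (A3) cannot be weakened to the ordinary second order sufficient condition.

EXAMPLE 3. (1) Let $m=3$ and $\xi_k=x_{k'}-x_{k''}$, and take the quadratic form $\frac12\xi^\top G^{-1}\xi$ with $G=\mathrm{Id}+\mathbf 1\mathbf 1^\top$. On the feasible set every linear term has the form $-\sum_k(b_k\xi_k+\omega_k|\xi_k|)$. Eight local minimizers would require one in the interior of each orthant, that is,
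$$\sigma_k\sum_rG_{kr}(b_r+\sigma_r\omega_r)>0\quad\text{for all $k$ and all }\sigma\in\{\pm1\}^3.$$
Adding the inequalities for $\sigma$ and $-\sigma$ gives $2\omega_k>\sum_{r\ne k}|\omega_r|$, and summing over $k$ gives a contradiction. Direct sums of this example therefore never have more than $7^{m/3}$ local minimizers.

(2) Let $H=\mathbf 1\mathbf 1^\top$. The origin satisfies LICQ and the second order sufficient condition for QP$(0)$, and all multipliers vanish. A nonzero strict local minimizer of QP$(q)$ must be supported on a single index $j$, with $q_j<0$ and $q_j<q_i$ for all $i$ in other pairs. The origin is a minimizer only if $q\ge0$. Hence there are never more than two strict local minimizers.

PROOF OF THEOREM 1, ASSUMING THEOREM 2. (1) Let $z$ be a local minimizer of MPCC$(t)$, with $z$ near $\bar z$ and $t$ small. By LICQ its multipliers are close to those of $\bar z$. Thus $F_{ki}(z)=0$ whenever $\bar\Gamma_{ki}\ne0$, and $z$ is a local minimizer of the perturbed piece $\mathrm{NLP}_I$ for some $I\in\mathcal J$. By Robinson (1980), each perturbed piece has only one Karush-Kuhn-Tucker point near $\bar z$. Finally, $|\mathcal J|=\prod_{k\ \mathrm{null}}l_k$.

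(2) Complete the active functions $F_{ki},-g_r,h_s$ to $C^2$ coordinates centred at $\bar z$, and divide the coordinates into three groups.

- The group $s$ consists of $h$, the functions with nonzero multipliers, and those $F_{ki}$ which are the only active function in their row.
- The group $x\in\mathbb R^{2m_0}$ consists of two active functions from each null row.
- The group $y$ consists of the remaining coordinates.

On the manifold $s=0$ the functions $f$ and $L$ agree. Their gradient with respect to $(x,y)$ vanishes at the origin; let $\tilde H$ be their Hessian there. By (A3), $\tilde H_{yy}\succ0$, and the Schur complement $H=\tilde H_{xx}-\tilde H_{xy}\tilde H_{yy}^{-1}\tilde H_{yx}$ is piecewise positive definite.

Theorem 2 provides $q$ and at least $2^{cm_0}$ local minimizers $x^i$ of QP$(q)$. Put $y(x)=y^0-\tilde H_{yy}^{-1}\tilde H_{yx}x$, with $y^0$ so large that $y(x^i)>0$ for all $i$. The function

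$$
\phi(x,y)=\tfrac12x^\top Hx+q^\top x+\tfrac12(y-y(x))^\top\tilde H_{yy}(y-y(x))
$$

has Hessian $\tilde H$. The points $(x^i,y(x^i))$ are strict local minimizers of $\phi$ subject to complementarity of $x$.

Choose $\bar t$ so that the restriction of $\bar t^\top z$ to $s=0$ has gradient $\nabla\phi(0)$ at the origin. Evaluate the objective of MPCC$(\varepsilon t)$ at the point with coordinates $(0,\varepsilon x,\varepsilon y)$, subtract its value at $\bar z$, and divide by $\varepsilon^2$. As $\varepsilon\to0$ and $t\to\bar t$, the result converges to $\phi-\phi(0)$ uniformly on bounded sets. Hence, for small $\varepsilon$ and $t$ near $\bar t$, the program restricted to $s=0$ has distinct local minimizers $z^i$, with coordinates close to $\varepsilon(0,x^i,y(x^i))$.

Near $z^i$ we have $y>0$. Every feasible point there has complementary $x$, and it remains feasible when $s$ is replaced by zero. The components of $s$ that can be nonzero are nonnegative and have positive multipliers, so this replacement does not increase the objective. Thus $z^i$ is a local minimizer of MPCC$(\varepsilon t)$. □

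**2.2. Reduction to a convex objective.** Positive scaling of the variables preserves the feasible set of QP$(q)$. We use it to normalize the Hessian by a variant of the scaling theorems of Barthe (1998) and Forster (2002).

LEMMA 4. *Let $H\succ0$ and $0<\rho<1$. There is a positive diagonal matrix $D$ such that every diagonal entry of $K=DHD(\mathrm{Id}+DHD)^{-1}$ equals $\rho$.*

PROOF. Put $D_{jj}=e^{\theta_j/2}$. We have $\det(\mathrm{Id}+DHD)=\sum_J\det H_{JJ}\exp(\sum_{j\in J}\theta_j)$, with positive coefficients. The function $\log\det(\mathrm{Id}+DHD)-\rho\sum\theta_j$ is therefore at least a constant plus $\sum(\theta_j^+-\rho\theta_j)$, and it attains its minimum. Its partial derivatives are $K_{jj}-\rho$. □

The entries $H_{k'k''}$ do not affect the objective on the feasible set. Changing them amounts to adding multiples of the complementarity products, as in Scheel and Scholtes (2000, Theorem 8). We show next that this makes the objective convex on a fixed proportion of the pairs.

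We need the following theorem of Bourgain and Tzafriri (1987), which also follows from the paving theorem of Marcus et al. (2015). For every $\eta>0$ there is $c_\eta>0$ such that each $r\times r$ matrix $M$ with zero diagonal has a principal submatrix of order at least $c_\eta r$ and norm at most $\eta\|M\|$.

LEMMA 5. *There is an absolute constant $c_1>0$ with the following property. If $H$ is piecewise positive definite, then there is a set $R$ of at least $c_1m$ pairs such that the principal submatrix on $[R]$ becomes positive definite after its entries $H_{k'k''}=H_{k''k'}$ are changed suitably.*

PROOF. Write $M\sqsupseteq M'$ if $M-M'$ can be made positive semidefinite by changing the entries within pairs. This relation is transitive and passes to subsets of pairs. Apply the quoted theorem successively to the blocks $(M_{k'r'})$, $(M_{k''r''})$ and $(M_{k'r''})$ of a symmetric matrix $M$, with their diagonals removed. This shows that

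$$
M\sqsupseteq\operatorname{diag}M-\eta\|M\|\,\mathrm{Id}\tag{2}
$$

on a proportion of the pairs that depends only on $\eta$.

For a selection $B$, let $H/B$ be the Schur complement of $H_{BB}$, restricted to the pairs that do not meet $B$. It is piecewise positive definite, and $H\succeq H/B$ on these pairs. Its diagonal entries $r_j(B)$ decrease as $B$ grows.

*Step 1.* Assign the pairs independently and uniformly to nine classes $R_0,\dots,R_8$. Let $B$ consist of the first indices of $R_1,\dots,R_4$ and the second indices of $R_5,\dots,R_8$. Given $k\in R_0$, the sets $R_0\setminus\{k\},R_1,\dots,R_4$ are exchangeable. With probability at least $4/5$ we therefore have
$$r_{k'}(B)\le r_{k'}(\{r'\mid r\in R_0,\ r\ne k\}).$$
The same holds for second indices. For some outcome, both inequalities hold on a set $R\subseteq R_0$ of at least $m/15$ pairs.

Scale the variables so that $r_j(B)=1$ on $[R]$. Since $(H_{TT}^{-1})_{jj}=1/r_j(T\setminus\{j\})$, we obtain

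$$
\operatorname{tr}H_{TT}^{-1}\le|T|\tag{3}
$$

whenever $T\subseteq[R]$ contains only first or only second indices.

*Step 2.* Let $M$ be the restriction of $H/B$ to $[R]$. As long as some index $i$ satisfies $\sum_jM_{ij}^2\ge4$, where the sum runs over the indices of the other pairs, replace $M$ by $M/\{i\}$. The diagonal entries stay in $(0,1]$, and each step lowers the trace by at least $4$. At least $|R|/2$ pairs therefore remain.

Now set the entries of $M$ within pairs to zero. Then $H\sqsupseteq M$ and $(M^2)_{jj}\le5$. Averaging the matrices $M_{SS}$, padded with zeros, over all maximal selections $S$ gives $(M+\operatorname{diag}M)/4$. Hence $M\succeq-\mathrm{Id}$.

Put $\varepsilon=1/128$ and write $M=M'+M''$, where $M''$ is the spectral part belonging to eigenvalues above $5/\varepsilon$. Then $0\preceq M''\preceq(\varepsilon/5)M^2$. It follows that $M'_{jj}\ge-\varepsilon$, and we also have $\|M'\|\le5/\varepsilon$. By (2), $H\sqsupseteq M'\sqsupseteq-2\varepsilon\,\mathrm{Id}$ on a set $\hat R$ containing a fixed proportion of the pairs. On $[\hat R]$, the matrix $H+3\varepsilon\,\mathrm{Id}$ can thus be changed within pairs into a matrix $H'\succ0$.

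*Step 3.* Apply Lemma 4 to $H'$ with $\rho=1/16$. Let $T$ be the set of first indices with $D_{jj}\ge1$, and let $\lambda_i$ be the eigenvalues of $(DH'D)_{TT}$. By (3), $\sum\lambda_i^{-1}\le|T|$. Interlacing and Jensen's inequality give

$$
|\hat R|/8=\operatorname{tr}K\ge\sum_i\frac1{1+\lambda_i^{-1}}\ge|T|/2.
$$

The same holds for second indices. Hence both scaling factors are below one for at least half of the pairs in $\hat R$. By (2), $DH'D\succeq K\sqsupseteq\mathrm{Id}/32$ on a fixed proportion of these pairs. There we have $H'\sqsupseteq\mathrm{Id}/32$, and so $H\sqsupseteq\mathrm{Id}/128$. □

By (1), the local minimizers of the program on $[R]$ remain local minimizers of the full program if $q_j$ is large for $j\notin[R]$. It therefore suffices to prove Theorem 2 for $H\succ0$.

**3. A structure common to all Hessians.** From now on $H\succ0$. Put

$$
\ell=10^7,\qquad\rho=1/(\ell+\tfrac12).
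$$

It will matter that $\rho$ is small and that $1/\rho$ is not an integer. By Lemma 4 we may assume that $K=H(\mathrm{Id}+H)^{-1}$ has constant diagonal $\rho$. Note that $K\preceq H$. The columns $a_j$ of $K^{1/2}$ satisfy

$$
\|a_j\|^2=\rho,\qquad\sum_ja_ja_j^\top=K\preceq\mathrm{Id}.\tag{4}
$$

Our plan is to release a fixed selection $B$ of variables and to push both variables of many other pairs away from zero. Two properties are needed. The variables in $B$ must keep the multipliers of those pairs bounded, and the pushed variables must not travel far.

For the first property, let $Q_B=\mathrm{Id}-\sum_{j\notin B}a_ja_j^\top$, and let $\operatorname{def}_\beta(B)$ be the number of eigenvalues of $Q_B$ below $\beta$. If $v=Hu$ and $\gamma=K^{1/2}(\mathrm{Id}+H)u$, then $\|\gamma\|^2=u^\top Hu+\|v\|^2$ and

$$
v_j=a_j^\top\gamma,\qquad\gamma^\top Q_B\gamma=u^\top Hu+\sum_{j\in B}v_j^2.\tag{5}
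$$

Thus $u^\top Hu$ and $v_B$ control all of $v$, up to a subspace of dimension $\operatorname{def}_\beta(B)$.

**3.1. Positive sets.** For the second property, call a vector $\theta$ *$C$-spread* if, for every nonempty index set $T$, its orthogonal projection onto $\operatorname{span}\{a_j\mid j\in T\}$ has norm at most $C\sqrt{|T|\log(eN/|T|)}$. Call an index set *$\kappa$-positive* if some $8$-spread vector $\theta$ satisfies $a_j^\top\theta\ge\kappa$ for all its indices $j$.

LEMMA 6. *A random vector $\zeta$ with $\mathbb E\exp(y^\top\zeta)\le\exp(\|y\|^2/2)$ for all $y$ is $4$-spread with probability at least $1-1/N$.*

PROOF. Let $\Pi$ be an orthogonal projection of rank $t$, and let $\zeta'$ be an independent standard Gaussian vector. Then

$$
\mathbb E\exp(\|\Pi\zeta\|^2/4)=\mathbb E\exp(\zeta^\top\Pi\zeta'/\sqrt2)\le\mathbb E\exp(\|\Pi\zeta'\|^2/4)=2^{t/2}.
$$

There are at most $(eN/t)^t$ index sets of size $t$. By Markov's inequality, the probability of failure is at most $\sum_{t=1}^N2^{t/2}(eN/t)^{-3t}\le N(eN)^{-2}$. □

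LEMMA 7. *For $\kappa,\varepsilon>0$ there is $\delta>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. If $x\ge0$ has $\kappa$-positive support and $|S|\le\delta N$, then*
$$\sum_{j\in S}x_j\le\varepsilon\sqrt N\,\|K^{1/2}x\|.$$

PROOF. Normalize $\|K^{1/2}x\|=\sqrt N$ and put $C=8/\kappa$. For $t\ge0$ define

$$
\chi(t)=\frac{|\{j\mid x_j>t\}|}N,\qquad\varphi(t)=\frac1N\sum_j(x_j-t)^+,\qquad b(t)=1+2\int_0^ts\chi(s)\,ds.
$$

Let $x^t$ be the vector with components $(x_j-t)^+$. Since $\|x-x^t\|^2=N(b(t)-1)$, we have $\|K^{1/2}x^t\|\le\sqrt{2Nb(t)}$. Moreover $\kappa N\varphi(t)\le\theta^\top K^{1/2}x^t$, and $K^{1/2}x^t$ lies in the span of $N\chi(t)$ of the vectors $a_j$. As $\theta$ is $8$-spread,

$$
\varphi(t)\le C\sqrt{2\,\chi(t)\log(e/\chi(t))\,b(t)}.\tag{6}
$$

The same argument applied to $x^0=x$ gives $\int_0^\infty\chi=\varphi(0)\le C$.

For $\Lambda>1$ we have $\chi\log(e/\chi)\le\chi\log\Lambda+1/\Lambda$. Consequently,

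$$
\int_1^\Lambda\chi\log(e/\chi)\,dt\le C\log\Lambda+1,\qquad\int_1^\infty\frac{b(t)}{t^2}\,dt\le1+2C.
$$

Integrate (6) against $dt/t$ over $[1,\Lambda]$. Since $\varphi$ is nonincreasing, the Cauchy-Schwarz inequality yields

$$
\varphi(\Lambda)\log\Lambda\le C\sqrt{2(C\log\Lambda+1)(1+2C)}.
$$

Choose $\Lambda$, depending only on $C$ and $\varepsilon$, so that this forces $\varphi(\Lambda)\le\varepsilon/2$. With $\delta=\varepsilon/(2\Lambda)$ we get $\sum_{j\in S}x_j\le\Lambda|S|+N\varphi(\Lambda)\le\varepsilon N$. □

**3.2. Choice of the pairs.** The next result shows that the two properties can be achieved together. Below, "large $m$" means that $m$ exceeds an absolute constant.

We use the lemma of Sauer (1972) and Shelah (1972). It states that a family of more than $\sum_{i\le d}\binom ri$ sign vectors of length $r$ realizes all sign patterns on some set of more than $d$ coordinates. The idea of using it to extract proportional subsets is familiar from Banach space theory (cf. Elton 1983).

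PROPOSITION 8. *There are absolute constants $\alpha,\beta,\kappa>0$ such that, for large $m$, there exist a selection $B$ and a set $P$ of $p\ge\alpha m$ pairs not meeting $B$ with the following properties.*

(1) *The set $B\cup S$ is $\kappa$-positive for every selection $S\subseteq[P]$.*

(2) $\operatorname{def}_\beta(B)\le10^{-4}p$.

PROOF. Put $d_k=a_{k'}+a_{k''}$ and $\Delta=\sum_k\|d_k\|^2$. For a selection $B$, let $B^*$ be the union of the pairs that meet $B$. Since $(d-a)(d-a)^\top\preceq2aa^\top+2dd^\top$, we have $Q_{B^*}\preceq3Q_B+2\sum_kd_kd_k^\top$. The last term has at most $4\Delta/b$ eigenvalues above $b/2$. Hence

$$
\operatorname{def}_{b/6}(B)\le\operatorname{def}_b(B^*)+4\Delta/b\qquad(b>0).\tag{7}
$$

Let $\varepsilon>0$ be a small absolute constant, determined in Case 2 below. Put $\beta=\rho/24$ and $\kappa=\sqrt\rho\,\varepsilon^{14}/200$. Let $\zeta$ be a standard Gaussian vector and $\eta_j=a_j^\top\zeta$. Lemma 6 has the following consequence.

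$(*)$ If $X(\zeta)\le m$ and $\mathbb EX>1/2$, then $X(\zeta)\ge\mathbb EX-1/2$ for some $4$-spread $\zeta$.

*Case 1: $\Delta>\varepsilon^{14}m$.* Let $\vartheta_k\in[0,\pi]$ be the angle between $a_{k'}$ and $-a_{k''}$, and let $\Theta=\sum\vartheta_k$. Then $\Delta\le\rho\sum\vartheta_k^2\le\pi\rho\Theta$, and so $\Theta\ge\varepsilon^{14}m$.

Let $P$ be the set of pairs on which both values $\eta_j$ are at least $\kappa$, and let $O$ be the set of pairs on which neither is. From every other pair put the index with $\eta_j\ge\kappa$ into $B$. Property (1) holds whenever $\zeta$ is $4$-spread.

The numbers $\eta_{k'},\eta_{k''}$ are both positive with probability $\vartheta_k/2\pi$, and both negative with the same probability. The expected number of indices with $0\le\eta_j<\kappa$ is at most $N\kappa/\sqrt\rho\le\Theta/100$. Therefore

$$
\mathbb E|P|\ge\Theta/7,\qquad\mathbb E(|P|+|O|)\le\Theta/3.
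$$

The matrix $\mathrm{Id}-Q_{B^*}$ has trace $2\rho(|P|+|O|)$. By (7) with $b=1/2$,

$$
\mathbb E\operatorname{def}_\beta(B)\le4\rho\,\mathbb E(|P|+|O|)+8\Delta\le27\rho\Theta.
$$

Thus $X=|P|-10^4\operatorname{def}_\beta(B)$ has expectation at least $\Theta/9$. For large $m$, $(*)$ provides a $4$-spread $\zeta$ with $X\ge\Theta/10$. This gives property (2) and $p\ge\varepsilon^{14}m/10$.

*Case 2: $\Delta\le\varepsilon^{14}m$.* Now the two vectors of a typical pair are nearly opposite. We look for pairs on which $\eta$ almost vanishes, so that either sign can be produced by a small change of $\zeta$. In this case $C$ denotes absolute constants that do not depend on $\varepsilon$.

Call two indices $i,j$ *near* if $(a_i^\top a_j)^2>\rho/(\ell+1)$, and *far* otherwise. Each index is near itself. By (4), $\sum_j(a_i^\top a_j)^2\le\rho$, so each index is near at most $\ell$ indices. If $i$ and $j$ are far, the squared correlation of $\eta_i$ and $\eta_j$ is at most $(\ell+\frac12)/(\ell+1)$. Their joint density is then bounded by $C$.

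Call a pair *irregular* if $|d_k^\top\zeta|\ge\varepsilon^4$, and *regular* otherwise. Let $W$ be the number of irregular pairs, and put

$$
Z=\{j\mid|\eta_j|<2\varepsilon^3\},\qquad A_0=\{k\mid|\eta_{k'}|<\varepsilon^4\},\qquad\Phi=\sum_{i,j\in Z\text{ far}}(a_i^\top a_j)^2.
$$

For small $\varepsilon$ we have

$$
\mathbb E|A_0|\ge\varepsilon^4m,\qquad\mathbb E\Phi\le C\varepsilon^6m,\qquad\mathbb EW\le\Delta/\varepsilon^8\le\varepsilon^6m.
$$

Apply $(*)$ to $X=|A_0|-(\Phi+W)/\varepsilon$. For small $\varepsilon$ and large $m$ we obtain a $4$-spread $\zeta$, fixed from now on, with

$$
n_0:=|A_0|\ge\varepsilon^4m/2,\qquad\Phi+W\le\varepsilon n_0.
$$

Choose greedily a set $A\subseteq A_0$ of regular pairs whose first indices are mutually far, with $|A|\ge n_0/(2\ell)$. On $[A]$ we have $|\eta_j|<2\varepsilon^4$. Let $B'$ consist of the indices $j$ of regular pairs with $\eta_j\ge\varepsilon^3$. Then $B'$ is a selection disjoint from $[A]$, and every regular pair that misses $B'$ is contained in $Z$.

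For $\sigma\in\{\pm1\}^A$, let $j(k)=k'$ if $\sigma_k=1$ and $j(k)=k''$ otherwise. Put

$$
y^\sigma=\sum_{k\in A}\sigma_ka_{k'},\qquad\theta^\sigma=\zeta+(6\varepsilon^4/\rho)\,y^\sigma.
$$

Let $T(\sigma)$ consist of

- the pairs $k\in A$ with $|a_{j(k)}^\top y^\sigma-\rho|>\rho/2$, and
- the pairs containing an index $j\in B'$ with $|a_j^\top y^\sigma|>\rho/(12\varepsilon)$.

Outside the pairs in $T(\sigma)$, all indices $j(k)$ and all indices of $B'$ satisfy $a_j^\top\theta^\sigma\ge\varepsilon^4\ge\kappa$.

Now let $\sigma$ be uniformly distributed. We have

$$
a_{j(k)}^\top y^\sigma-\rho=\sigma_k\sum_{r\in A\setminus\{k\}}\sigma_ra_{k'}^\top a_{r'}+\frac{1-\sigma_k}2\,d_k^\top y^\sigma.
$$

The second moments of these numbers sum to at most $2\Phi+2\Delta$. Also $\mathbb E\sum_j(a_j^\top y^\sigma)^2\le\mathbb E\|y^\sigma\|^2=\rho|A|$. Chebyshev's inequality gives $\mathbb E|T(\sigma)|\le C\varepsilon n_0$. By (4), Lemma 6 applies to $y^\sigma$. So, for at least half of all sign vectors, $\theta^\sigma$ is $8$-spread and $|T(\sigma)|\le C\varepsilon n_0$.

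Since $m\le2n_0/\varepsilon^4$, there are at most $\exp(C\varepsilon\log(1/\varepsilon)\,n_0)$ sets of pairs of this size. If $\varepsilon$ is small and $m$ is large, some set $T$ is therefore shared by a family of these sign vectors that has at least $2^{|A|/2}$ distinct restrictions to $A\setminus T$. We have $\sum_{i\le|A|/10}\binom{|A|}i<2^{|A|/2}$. By the Sauer-Shelah lemma, the family realizes all sign patterns on a set $P\subseteq A\setminus T$ with

$$
p\ge|A|/10\ge n_0/(20\ell).
$$

Let $B=B'\setminus[T]$. Then property (1) holds.

It remains to estimate the defect. Split the Gram matrix of the vectors $a_j$, $j\in Z$, into its near and far entries. The near part has absolute row sums, and hence norm, at most
$$\ell\rho=1-\rho/2.$$
This is where we use that $1/\rho$ is not an integer. The far part has squared Frobenius norm $\Phi$. Consequently $\sum_{j\in Z}a_ja_j^\top$ has at most $16\Phi/\rho^2$ eigenvalues above $1-\rho/4$.

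Every index outside $B^*$ lies in $Z$, in an irregular pair, or in $[T]$. By (7) with $b=\rho/4$,

$$
\operatorname{def}_\beta(B)\le16\Phi/\rho^2+2W+2|T|+16\Delta/\rho\le C\varepsilon n_0.
$$

For small $\varepsilon$ this is at most $10^{-4}p$. Since $p\ge\varepsilon^4m/(40\ell)$, the proof is complete. □

**4. Counting minimizers.** Let $B$ be a selection and $A$ a set of pairs not meeting $B$. Fix $q$. For a selection $S\subseteq[A]$, let $x(S)$ minimize $\frac12x^\top Hx+q^\top x$ over all $x\ge0$ supported in $B\cup S$. Call a pair of $A$ *open* at $S$ if both of its components in $Hx(S)+q$ are negative, and let $o(S)$ be the number of open pairs.

The next lemma converts open pairs into local minimizers. It compares two ways of sampling, in the spirit of Clarkson and Shor (1989).

LEMMA 9. *Let $0<s<1/2$. Form a random selection $S$ by letting each pair $k\in A$ independently contribute $k'$ with probability $s$, $k''$ with probability $s$, and nothing otherwise. Then there is a vector $\tilde q$ such that QP$(\tilde q)$ has at least $\mathbb E(1+s^2)^{o(S)}$ local minimizers.*

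PROOF. Let $\mathcal X$ be the finite set of all points $x(S)$. For $x\in\mathcal X$ put $w=Hx+q$, and let $J$ be the part of the support of $x$ that lies in $[A]$. Among the pairs of $A$ that miss $J$, let $o_1$ and $o_2$ count those with exactly one and exactly two negative components of $w$.

We have $x(S)=x$ if and only if $J\subseteq S$ and $w_S\ge0$. This event has probability

$$
s^{|J|}(1-s)^{o_1}(1-2s)^{o_2},
$$

and on it $o(S)=o_2$.

Now let $R\subseteq[A]$ contain each index independently with probability $s$. Obtain $q^R$ from $q$ by adding a constant to all components outside $B\cup R$. Take this constant larger than every $|w_j|$ that occurs for $x\in\mathcal X$. By (1), $x$ is a local minimizer of QP$(q^R)$ provided that $J\subseteq R$ and that $R$ avoids the $o_1+2o_2$ indices with negative $w_j$ counted above. This event has probability

$$
s^{|J|}(1-s)^{o_1+2o_2}.
$$

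Since $(1-s)^2\ge(1+s^2)(1-2s)$, summation over $\mathcal X$ shows that the expected number of local minimizers of QP$(q^R)$ is at least $\mathbb E(1+s^2)^{o(S)}$. □

To produce open pairs we need a bound on the multipliers. We obtain it by sacrificing half of the pairs in $P$ and using the uniform sampling argument of Vapnik and Chervonenkis (1971).

LEMMA 10. *Let $B_0$ and $P$ be the selection and the set of pairs provided by Proposition 8. There is an absolute constant $\tau>0$ such that, for large $m$, there exist a set $A\subseteq P$ with $|A|\ge p/3$ and a selection $B_1\subseteq[P\setminus A]$ with the following property. If $v=Hu$ and*

$$
u^\top Hu+\sum_{j\in B_0\cup B_1}|v_j|\le N,\tag{8}
$$

*then $v_j\ge\tau$ for fewer than $p/5$ indices $j\in[P]$.*

PROOF. Let $t=\lceil\delta_1N\rceil$. Choose the absolute constant $\delta_1>0$ so small that, for large $m$, we have $t\le10^{-4}p$ and there are at most $\exp(10^{-4}p)$ index sets of size at most $t$. For each such set $T\subseteq B_0$, let $Y_T$ be spanned by the eigenvectors of $Q_{B_0\setminus T}$ with eigenvalues below $\beta$. Removing $T$ changes $Q_{B_0}$ by a matrix of rank at most $t$, so $\dim Y_T\le2\cdot10^{-4}p$.

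Let $\mathcal U$ be the family of all sets $\{j\in[P]\mid a_j^\top y\ge1\}$, where $y\in Y_T$ for some $T$. For fixed $T$, these sets do not realize all subsets of any set with more than $\dim Y_T$ elements (Wenocur and Dudley 1981). The Sauer-Shelah lemma gives

$$
|\mathcal U|\le\exp(10^{-4}p)\,(10^4e)^{2\cdot10^{-4}p}\le\exp(0.0022\,p).
$$

Treat the pairs $k\in P$ independently. Put $k$ into $A$ with probability $1/2$, put $k'$ into $B_1$ with probability $1/4$, and put $k''$ into $B_1$ with probability $1/4$. If $|U|\ge p/10$, then $|U\cap B_1|$ is a sum of independent Bernoulli variables with mean at least $p/40$. By Chernoff's bound it is below $p/80$ with probability at most $\exp(-p/320)$. Since $1/320>0.0022$, for large $m$ there is an outcome with $|A|\ge p/3$ and

$$
|U\cap B_1|\ge p/80\quad\text{for all }U\in\mathcal U\text{ with }|U|\ge p/10.\tag{9}
$$

Suppose now that (8) holds. Let $T$ index the $t$ largest values $|v_j|$ with $j\in B_0$, or all of them if there are fewer. The remaining values on $B_0$ have sum of squares at most $N^2/t\le N/\delta_1$. By (5),
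$$\gamma^\top Q_{B_0\setminus T}\gamma\le(1+1/\delta_1)N.$$
Hence $\gamma=y+y'$ with $y\in Y_T$ and $\|y'\|^2\le(1+1/\delta_1)N/\beta$. By (4), if the absolute constant $\tau$ is large enough, then $|a_j^\top y'|\ge\tau/3$ for at most $p/160$ indices.

Assume that $v_j\ge\tau$ for at least $p/5$ indices in $[P]$. Then the set $U=\{j\in[P]\mid a_j^\top y\ge2\tau/3\}$ belongs to $\mathcal U$ and has at least $p/10$ elements. By (9), $v_j>\tau/3$ for at least $p/160$ indices in $B_1$. The left side of (8) is then at least $\tau p/480$, which exceeds $N$ if $\tau>960/\alpha$. This is a contradiction. □

PROOF OF THEOREM 2. By Section 2.2 we may assume that $H$ is positive definite and scaled as in Section 3. Let $m$ be large. Take $A$, $B_0$, $B_1$ and $\tau$ from Lemma 10, put $B=B_0\cup B_1$, and define

$$
q=-H\mathbf 1_B-\tau\mathbf 1_{[A]},
$$

where $\mathbf 1_B$ denotes the indicator vector of $B$. Let $\delta\le1/2$ be the constant of Lemma 7 for $\kappa$ and $\varepsilon=1/(2\tau)$.

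Consider a selection $S\subseteq[A]$ with $|S|\le\delta N$. Put $x=x(S)$, $u=x-\mathbf 1_B$ and $v=Hu$, so that $Hx+q=v-\tau\mathbf 1_{[A]}$. The optimality conditions for $x$ give $v_B\ge0$ and $x^\top v=\tau\sum_{j\in S}x_j$. Hence

$$
E:=u^\top Hu+\sum_{j\in B}|v_j|=x^\top v=\tau\sum_{j\in S}x_j.
$$

The set $B_1\cup S$ is a selection in $[P]$, so the support of $x$ is $\kappa$-positive by Proposition 8. Lemma 7, together with $K\preceq H$ and $K\preceq\mathrm{Id}$, yields

$$
E\le\tfrac12\sqrt N\,\|K^{1/2}(u+\mathbf 1_B)\|\le\tfrac12\sqrt N\,(\sqrt E+\sqrt N).
$$

Thus $E\le N$. By Lemma 10, fewer than $p/5$ pairs of $A$ contain an index with $v_j\ge\tau$. All other pairs of $A$ are open, so $o(S)\ge p/3-p/5\ge p/8$.

Apply Lemma 9 with $s=\delta/2$. We have $\mathbb E|S|\le\delta N/2$, so $|S|\le\delta N$ with probability at least $1/2$. We obtain a program with at least

$$
\tfrac12(1+\delta^2/4)^{\alpha m/8}
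$$

local minimizers. This proves the theorem for all $m$ above an absolute constant.

For every $m\ge1$, taking $q_j=-1$ on one pair and $q_j$ large elsewhere gives two local minimizers. The remaining values of $m$ are therefore covered by decreasing $c$. □

**5. Conclusion.** Under LICQ and the strong second order condition on each piece, a minimizer with $m_0$ null rows splits into at least $2^{cm_0}$ local minimizers under suitable small linear perturbations. No coupling through the Hessian can prevent this. In particular, any exact description of the nearby minimizers by single-valued branches needs exponentially many branches.

The result concerns an open cone of perturbation directions, not all directions. The constant $c$ produced by the proof is extremely small, while Example 3 shows only that the best constant is at most $\frac13\log_27$. For vertical constraints our argument uses just two functions from each null row. We do not know whether the lower bound can be raised to a fixed power of $\prod l_k$.
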